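# On the Exact Minimax Regret of Prediction with Time-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential prediction of individual sequences is studied when each observation reaches the decision maker after its own, known delay. Weinberger and Ordentlich found the minimax regret for a constant delay $d$, provided that $d+1$ divides the horizon or that the game is binary prediction under Hamming loss. Here, the minimax regret is found in closed form for every game with two actions, every horizon, and every monotone delay sequence that delivers the observations in order. It is attained by explicit strategies, and in general it is not attained by sub-sampling. For arbitrary loss functions, including the logarithmic loss, the constant-delay problem is reduced exactly, at every horizon, to a problem with unit delay. Finally, for every finite game and slowly varying delays of sum $D$, the minimax regret over $n$ steps is shown to have the same leading term as that of the non-delayed game of length $n+D$.

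*Index Terms:* Delayed prediction, minimax regret, time-varying delay, sub-sampling, general loss functions.

## 1 Introduction

A predictor of a binary sequence $x^n=x_1\cdots x_n$ is commonly judged by its *regret*, the amount by which its expected number of errors exceeds that of the best constant prediction [1]. This is one of the few sequential decision problems that can be solved exactly. Cover [2] showed that the smallest achievable worst-case regret is $R_0(n)=\frac12E|\epsilon_1+\cdots+\epsilon_n|$, where the $\epsilon_j$ are independent fair signs.

Weinberger and Ordentlich [3] considered a predictor from which the latest $d$ symbols are hidden. Write $n=m(d+1)+r$ with $0\le r\le d$. Running a separate non-delayed predictor on each residue class modulo $d+1$ shows that, for any loss function, the minimax regret satisfies

$$R_d(n)\le r\,R_0(m+1)+(d+1-r)\,R_0(m). \tag{1}$$

The main theorem of [3] states that this *sub-sampling* bound is an equality if $r=0$, and also for every $r$ in the binary case with Hamming loss.

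Later work allowed the delay $d_t$ to depend on the symbol. Sub-sampling was adapted to this setting in [4]. A regret of order $\sqrt{n+D}$, where $D$ is the total delay, was obtained in [5], and was refined by skipping very late symbols in [6, 7, 8]. For non-increasing delays, Masoudian, Zimmert, and Seldin [9] proved a lower bound that matches the refined delay term up to a constant factor. These results determine orders of growth. To our knowledge, the exact solution of [3] has not been extended to growing or shrinking delays, nor to general loss functions when $r\ne0$.

Our main result is an exact solution for monotone delays with in-order delivery. Cut the time axis greedily into blocks within which no symbol of the block is revealed, starting from the end at which the delays are largest. If the block lengths are $\mu_1,\dots,\mu_J$, then the minimax regret of binary prediction is

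$$\tfrac12E|\mu_1\epsilon_1+\cdots+\mu_J\epsilon_J|.$$

The same formula holds for every game with two actions, once the signs are replaced by suitable two-valued variables. The lower bound is the block argument of [3], which was used with greedy blocks in [9]. The new part is achievability. When consecutive blocks differ in length, sub-sequences must start or end in mid-game, and predicting them separately is wasteful. We give two strategies, one for growing and one for shrinking delays, that couple the sub-sequences without any loss. They can improve on (1) even when the delay is constant.

For more than two actions, block sequences need not be the worst case, and we prove two other results. First, for a constant delay and any loss function, $R_d(n)=(d+1)\Psi_m(r/(d+1))$, where $\Psi_m$ is the value of a game with unit delay. The function $\Psi_m$ is convex, and (1) is the bound given by its chord. Second, for any finite game and any slowly varying delays, the minimax regret is $R_0(n+D)+o(\sqrt{n+D})$, which identifies the leading constant in the bound of [5]. We do not obtain an exact formula for arbitrary delay sequences. Examples show that the block formula fails for them.

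Section 2 treats games with two actions, and Section 3 treats general loss functions. An invariance property of weighted games is proved in the Appendix.

## 2 Minimax prediction with monotone delays

Let $A$ be a finite alphabet, $B$ a finite action space, and $\ell(b,a)$ a loss function. The horizon $n$ and the non-negative integer delays $\boldsymbol d=(d_1,\dots,d_n)$ are known. The symbol $x_s$ is *visible* at time $t$ if $s+d_s<t$. A strategy chooses a distribution $p_t$ on $B$ as a function of the symbols visible at time $t$, and its regret is

$$R_p(x^n)=\sum_{t=1}^n\sum_{b\in B}p_t(b)\ell(b,x_t)-\min_{b\in B}\sum_{t=1}^n\ell(b,x_t).$$

The subtracted term is the *Bayes envelope*. Let $R_{\boldsymbol d}(n)=\min_p\max_{x^n}R_p(x^n)$, written $R_d(n)$ when all delays equal $d$. The total delay is $D=\sum_t\min(d_t,n-t)$.

We call $\boldsymbol d$ *growing* if $d_{t+1}\ge d_t$ for all $t$, and *shrinking* if $d_t-1\le d_{t+1}\le d_t$ for all $t$. These are precisely the monotone sequences for which $t+d_t$ is non-decreasing, that is, for which delivery is in order. We divide $\{1,\dots,n\}$ into *blocks* as follows.

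- For growing delays, proceed backward from $n$. The block that ends at $e$ is $\{t\le e: t+d_t\ge e\}$.
- For shrinking delays, proceed forward from $1$. The block that starts at $s$ ends at $\min(s+d_s,n)$.

Number the blocks chronologically, and let $\mu_1,\dots,\mu_J$ be their lengths, with maximum $\mu_{\max}$. For $1\le i\le\mu_j$, let $(j,i)$ denote the $i$-th instant of block $j$. It is counted from the end of the block for growing delays, and from its beginning for shrinking delays.

**Lemma 1** *Let $\boldsymbol d$ be growing or shrinking.*

*a. No symbol is visible at any instant of its own block.*

*b. At instant $(j+1,i)$, blocks $1,\dots,j-1$ are entirely visible. So is the symbol at $(j,i)$, if $i\le\mu_j$.*

*c. The lengths $\mu_j$ are non-decreasing for growing delays and non-increasing for shrinking delays. Moreover, $0\le\sum_j\mu_j^2-(n+D)\le\mu_{\max}^2$.*

*Proof:* Part a follows from the construction and in-order delivery.

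For Part b, let $j<J$. For shrinking delays, every delay in block $j$ is less than $\mu_j$, which is the distance from $(j,i)$ to $(j+1,i)$. For growing delays, the last instant of block $j$ was left out of block $j+1$. Hence every delay in block $j$ is less than $\mu_{j+1}$, which is again that distance. This proves the second claim. Taking $i=1$, we see that in the shrinking case the first symbol of block $j$ is visible when block $j+1$ starts. In the growing case, the last symbol of block $j-1$ is visible when block $j$ ends. In-order delivery then gives the first claim.

For Part c, define $\sigma_t=1+\min(d_t,n-t)$ in the shrinking case. This sequence is non-increasing and equals $\mu_j$ at the first instant of block $j$. In the growing case, define $\sigma_t=|\{s\le t:s+d_s\ge t\}|$. This sequence equals $\mu_j$ at the last instant of block $j$, and it is non-decreasing because at most one symbol arrives per step. In both cases the $\mu_j$ are monotone as claimed, and $\sum_t\sigma_t=n+D$. On block $j$, $\sigma_t$ lies between $\mu_j$ and the length $\mu_j'$ of the adjacent block on the side of smaller delays (zero if there is none). Finally, $\sum_j\mu_j(\mu_j-\mu_j')\le\mu_{\max}^2$. □

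Now let $B=\{0,1\}$, and set

$$\alpha=\max_a[\ell(1,a)-\ell(0,a)],\qquad \beta=\max_a[\ell(0,a)-\ell(1,a)].$$

We assume $\alpha,\beta>0$, since otherwise one action is always best and the minimax regret is zero. The binary Hamming loss has $\alpha=\beta=1$. Put

$$\theta=\frac{\alpha}{\alpha+\beta},\qquad y_t=\theta+\frac{\ell(0,x_t)-\ell(1,x_t)}{\alpha+\beta}\in[0,1].$$

With $p_t$ now denoting the probability of action 1, and with $f(s)=\max(s-n\theta,0)$, we have

$$R_p(x^n)=(\alpha+\beta)\Big[f\Big(\sum_ty_t\Big)-\sum_tp_t(y_t-\theta)\Big]. \tag{2}$$

Let $\xi_1,\dots,\xi_J$ be independent Bernoulli variables with mean $\theta$, and define

$$f_J=f,\qquad f_{j-1}(s)=(1-\theta)f_j(s)+\theta f_j(s+\mu_j). \tag{3}$$

Thus $f_0(0)=Ef(\sum_j\mu_j\xi_j)$. Each $f_j$ is convex, and its increments $\nabla f_j(s)=f_j(s)-f_j(s-1)$ lie in $[0,1]$.

We describe the strategies for $y_t\in\{0,1\}$, writing $y_{j,i}$ and $p_{j,i}$ for the values at instant $(j,i)$. If intermediate values occur, the prediction is replaced by its expectation when each $y_s$ is rounded to an independent bit of mean $y_s$. The instants with a common second index $i$ form *column* $i$.

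*Strategy for growing delays.* Let $s_j$ be the number of ones in blocks $1,\dots,j$. Set $s_{-1}=s_0=\mu_0=0$, and $y_{j,i}=0$ for $i>\mu_j$. The strategy maintains a ranking $\rho_j$ of the columns, which permutes $1,\dots,\mu_j$ and fixes all larger indices. The ranking $\rho_0$ is the identity, and $\rho_{j+1}$ ranks $i=1,\dots,\mu_{j+1}$ in increasing order of $\mu_{j+1}y_{j,i}+\rho_j(i)$. In other words, the columns are sorted by their latest bit, and ties keep their previous order. The prediction is

$$p_{j+1,i}=\nabla f_{j+1}\big(s_{j-1}+\mu_{j+1}y_{j,i}+\rho_j(i)\big). \tag{4}$$

*Strategy for shrinking delays.* Set $\mu_{J+1}=0$ and $f_{J+1}=f$. For $j=J,\dots,1$, define

$$\gamma_{j,i}(s)=\begin{cases}(1-\theta)\gamma_{j+1,i}(s)+\theta\gamma_{j+1,i}(s+\mu_j), & i\le\mu_{j+1},\\[4pt] \dfrac{f_{j+1}(s+\mu_j)-f_{j+1}(s+\mu_{j+1})}{\mu_j-\mu_{j+1}}, & \mu_{j+1}<i\le\mu_j.\end{cases} \tag{5}$$

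These functions are non-decreasing, with values in $[0,1]$. Let $h_{j,i}=y_{1,i}+\cdots+y_{j,i}$. Let $T_j$ be the number of ones in the columns $i>\mu_{j+1}$, which are the columns that have ended by block $j$. In particular, $T_0=0$. The prediction is

$$p_{1,i}=\gamma_{1,i}(0),\qquad p_{j+1,i}=\gamma_{j+1,i}(T_{j-1}+\mu_jh_{j,i}). \tag{6}$$

In both (4) and (6), $p_{j+1,i}$ depends only on blocks $1,\dots,j-1$ and on $y_{j,i}$. By Lemma 1b, both strategies respect the delays.

**Theorem 1** *Consider any game with two actions, any horizon $n$, and any growing or shrinking delay sequence $\boldsymbol d$. Let $Z_1,\dots,Z_J$ be independent zero-mean variables with values in $\{-\alpha,\beta\}$. Then*

$$R_{\boldsymbol d}(n)=\frac12E\Big|\sum_{j=1}^J\mu_jZ_j\Big|. \tag{7}$$

*This value is attained by strategy (4) for growing delays, and by strategy (6) for shrinking delays.*

*Proof:* Taking $Z_j=(\alpha+\beta)(\xi_j-\theta)$ shows that the right-hand side of (7) equals $(\alpha+\beta)f_0(0)$.

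For the lower bound, choose the symbols so that $y_t=\xi_j$ throughout block $j$. By Lemma 1a, $p_t$ is independent of $y_t$ under any strategy. By (2), the expected regret is therefore $(\alpha+\beta)f_0(0)$.

For the upper bound, we must show that

$$f\Big(\sum_ty_t\Big)-\sum_tp_t(y_t-\theta)\le f_0(0). \tag{8}$$

It suffices to consider $y\in\{0,1\}^n$. Indeed, under independent rounding the expectation of $f(\sum_ty_t)$ can only increase, and each $p_t$ is independent of the rounded $y_t$. In each case we construct potentials $\Phi_j$, starting from $\Phi_0=f_0(0)$ and ending with a value at least $f(\sum_ty_t)$, such that

$$\Phi_{j+1}-\sum_{i\le\mu_{j+1}}p_{j+1,i}(y_{j+1,i}-\theta)\le\Phi_j. \tag{9}$$

Summing (9) over $j$ gives (8).

*Growing delays.* For $0\le j\le J$, let

$$\Phi_j=f_j(s_{j-1})+\sum_{i\le\mu_j}y_{j,i}\,\nabla f_j(s_{j-1}+\rho_j(i)).$$

The ranks are distinct positive integers and $f$ is convex, so $\Phi_J\ge f(s_J)$.

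Fix $j<J$, and abbreviate $g=f_{j+1}$, $s=s_{j-1}$, $\mu=\mu_{j+1}$, and $p_i=p_{j+1,i}$. Partition $\{1,\dots,\mu\}$ into $I_0$ and $I_1$ according to the value of $y_{j,i}$, and let $N=|I_1|$. Since $\mu_j\le\mu$, we have $s_j=s+N$, and $\rho_j$ permutes $\{1,\dots,\mu\}$. Put $q_i=\nabla g(s+N+\rho_{j+1}(i))$, so that

$$\Phi_{j+1}=g(s+N)+\sum_iq_iy_{j+1,i}.$$

The sorting step moves $I_0$ ahead of $I_1$. A column in $I_0$ overtakes at most $N$ others, so $N+\rho_{j+1}(i)\ge\rho_j(i)$, and hence $q_i\ge p_i$. A column in $I_1$ is overtaken by at most $\mu-N$ others, so $N+\rho_{j+1}(i)\le\mu+\rho_j(i)$, and hence $q_i\le p_i$. The new ranks of the columns in $I_0$ are $1,\dots,\mu-N$. It follows that

$$\begin{aligned}\Phi_{j+1}-\sum_ip_iy_{j+1,i}&\le g(s+N)+\sum_{i\in I_0}(q_i-p_i)\\&=g(s+\mu)-\sum_{i\in I_0}\nabla g(s+\rho_j(i))\\&=g(s)+\sum_{i\in I_1}\nabla g(s+\rho_j(i)).\end{aligned} \tag{10}$$

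On the other hand, (4) gives

$$\sum_ip_i=g(s+\mu)-g(s)+\sum_{i\in I_1}\big[\nabla g(s+\mu+\rho_j(i))-\nabla g(s+\rho_j(i))\big].$$

Add $\theta$ times this identity to (10). By (3), the right-hand side becomes $\Phi_j$, which proves (9).

*Shrinking delays.* We first show that, for $1\le j\le J+1$,

$$\sum_{i\le\mu_j}\gamma_{j,i}(s)=f_j(s+\mu_j)-f_j(s). \tag{11}$$

This is trivial for $j=J+1$. Assume it for $j+1$, and write $\mu=\mu_j$, $\nu=\mu_{j+1}$, and $G(z)=f_{j+1}(s+z)$. By (5), the left-hand side of (11) is

$$(1-\theta)[G(\nu)-G(0)]+\theta[G(\mu+\nu)-G(\mu)]+G(\mu)-G(\nu).$$

This equals $(1-\theta)[G(\mu)-G(0)]+\theta[G(\mu+\nu)-G(\nu)]$, which is the right-hand side of (11).

For $1\le j\le J+1$, let

$$\Phi_j=f_j(T_{j-1})+\sum_{i\le\mu_j}\ \sum_{0\le k<h_{j,i}}\gamma_{j,i}(T_{j-1}+\mu_jk).$$

Then $\Phi_{J+1}=f(\sum_ty_t)$. For $j=0$, the left-hand side of (9) is $f_1(0)+\theta\sum_i\gamma_{1,i}(0)$, which equals $f_0(0)$ by (11).

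Now fix $1\le j\le J$. Keep the notation $\mu,\nu$, and write $\omega=\mu-\nu$, $T=T_{j-1}$, $g=f_{j+1}$, and $\gamma_i=\gamma_{j+1,i}$. The $\omega$ columns that end in block $j$ contain

$$u=T_j-T=\sum_{\nu<i\le\mu}h_{j,i}$$

ones. This number need not be visible during block $j+1$, so we compare $\Phi_{j+1}$ with a quantity that does not involve it, namely

$$\Gamma=\sum_{i\le\nu}\ \sum_{0\le k<h_{j+1,i}}\gamma_i(T+\mu k).$$

We claim that

$$\Phi_{j+1}-\Gamma\le g(T)+\sum_{\nu<i\le\mu}\ \sum_{0\le k<h_{j,i}}\gamma_{j,i}(T+\mu k). \tag{12}$$

If $\omega=0$, then $u=0$ and both sides equal $g(T)$. Let $\omega>0$. We have

$$\Phi_{j+1}-\Gamma=g(T+u)+\sum_{i\le\nu}\ \sum_{0\le k<h_{j+1,i}}\big[\gamma_i(T+u+\nu k)-\gamma_i(T+\omega k+\nu k)\big].$$

Since $\gamma_i$ is non-decreasing, the bracket is non-negative when $\omega k\le u$ and non-positive when $\omega k\ge u$. Thus $\Phi_{j+1}-\Gamma\le H(u)$, where for integers $z\ge0$,

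$$H(z)=g(T+z)+\sum_{i\le\nu}\ \sum_{k\ge0:\ \omega k<z}\big[\gamma_i(T+z+\nu k)-\gamma_i(T+\mu k)\big].$$

For $\omega l\le z\le\omega(l+1)$, the inner sum may be taken over $0\le k\le l$, because the term $k=l$ vanishes at $z=\omega l$. Summing over $i$ by means of (11), and telescoping in $k$, we obtain on this range

$$H(z)=g(T+z+\nu(l+1))-C_l,$$

where $C_l$ does not depend on $z$. Hence $H(z)-H(z-1)=\nabla g(T+z+\nu\lceil z/\omega\rceil)$, which is non-decreasing in $z$. So $H$ is convex. Moreover, $H(0)=g(T)$, and by (5),

$$H(\omega(l+1))-H(\omega l)=\omega\,\gamma_{j,i}(T+\mu l),\qquad \nu<i\le\mu.$$

Now $u$ is the average of the $\omega$ numbers $\omega h_{j,i}$, $\nu<i\le\mu$. Jensen's inequality gives $H(u)\le\omega^{-1}\sum_{\nu<i\le\mu}H(\omega h_{j,i})$, and this bound is the right-hand side of (12).

Finally, since $h_{j+1,i}=h_{j,i}+y_{j+1,i}$, Equations (6) and (5) give

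$$\begin{aligned}\Gamma-\sum_{i\le\nu}p_{j+1,i}(y_{j+1,i}-\theta)&=\sum_{i\le\nu}\Big[\theta\gamma_i(T+\mu h_{j,i})+\sum_{0\le k<h_{j,i}}\gamma_i(T+\mu k)\Big]\\&=\sum_{i\le\nu}\Big[\theta\gamma_i(T)+\sum_{0\le k<h_{j,i}}\gamma_{j,i}(T+\mu k)\Big].\end{aligned} \tag{13}$$

By (11) and (3), $g(T)+\theta\sum_{i\le\nu}\gamma_i(T)=f_j(T)$. Adding (12) and (13) therefore yields (9). □

**Discussion.** For a constant delay, there are $m$ blocks of length $d+1$ and a remainder of length $r$. With $S_k=Z_1+\cdots+Z_k$, the theorem gives

$$R_d(n)=\tfrac12E\,|(d+1-r)S_m+rS_{m+1}|.$$

Thus (1) is the triangle inequality. For $r>0$, it is an equality if and only if $S_m$ and $S_{m+1}$ never have strictly opposite signs. In units of $\alpha+\beta$, the steps are $-\theta$ and $1-\theta$. If $m\theta$ is an integer, no step from $S_m$ crosses zero. If its fractional part is $\varphi>0$, the values of $S_m$ nearest to zero are $-\varphi$ and $1-\varphi$, and a crossing is possible unless $\varphi=1-\theta$.

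Therefore, *for $r>0$, equality holds in (1) if and only if $m\theta$ or $(m+1)\theta$ is an integer.* This condition holds for all $m$ when $\theta=\frac12$, which recovers the Hamming case of [3]. For every other $\theta$ it fails at $m=1$. For instance, with $\alpha=1$, $\beta=2$, $d=1$, and $n=3$, the minimax regret is $12/9$, whereas (1) gives $14/9$.

With varying delays, sub-sampling can lose an unbounded factor. A non-delayed minimax strategy has regret exactly $R_0(k)$ on every $y\in\{0,1\}^k$, since this is its average regret under the Bernoulli law. Running such strategies on delay-free sub-sequences of lengths $k_1,k_2,\dots$ thus incurs regret $\sum_iR_0(k_i)$ on the all-one sequence. Take the Hamming loss, and let $d_t=\mu_j-1$ on block $j$, with $\mu_j=\lfloor\sqrt{J/(J+1-j)}\rfloor$. Then $J\le n\le2J$. Give each instant of block $j$ the score $(J+1-j)^{-1/2}$. A delay-free sub-sequence of length $k$ meets each block at most once, so its score is at most $2\sqrt k$. The total score is at least $\frac12\sqrt J\ln J$. Every such scheme therefore has worst-case regret $\Omega(\sqrt n\ln n)$, whereas (7) is $O(\sqrt{n\ln n})$.

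The value (7) is also easy to approximate. A sum of independent zero-mean variables $X_j$ is within Wasserstein distance $\sum_jE|X_j|^3/\sum_jEX_j^2$ of the centered normal law with the same variance [10]. Together with Lemma 1c, this gives

$$\Big|R_{\boldsymbol d}(n)-\sqrt{\frac{\alpha\beta\,(n+D)}{2\pi}}\Big|\le(\alpha+\beta)\mu_{\max}.$$

The proof of (8) uses only the convexity of $f$. Its bound on a convex function of a sum by increments taken at distinct ranks is the marginal-vector construction for convex games [11]. Taking expectations in (8), we find that random variables $Y_t\in[0,1]$, each with conditional mean $\theta$ given the visible ones, satisfy

$$Ef\Big(\sum_tY_t\Big)\le Ef\Big(\sum_j\mu_j\xi_j\Big)$$

for every convex $f$. For $d$-dependent variables of mean $\theta$, this bound is attained at every $n$. Such sums are usually handled by splitting them into independent classes [12], which is the probabilistic counterpart of sub-sampling.

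**Example.** Neither monotonicity nor in-order delivery suffices by itself, even for the Hamming loss. Write the symbols as $\pm1$. Any source in which each symbol is unbiased given the visible ones forces a regret of $\frac12E|\sum_tx_t|$.

The delays $(3,0,0,0)$ are monotone but out of order. Let $x_2,x_3,x_4$ be independent fair signs, and let $x_1$ be their majority. This forces a regret of $5/4$. Grouping mutually invisible symbols gives at best the lengths $(2,1,1)$, for which (7) equals $1$.

The delays $(1,0,1,0,2,3,2,2,1,0)$ are in order but not monotone. Start with two blocks of length 2. If their sum is zero, continue with lengths $(1,4,1)$, and otherwise with $(3,3)$. This forces a regret of $\frac14(4+5)=9/4$. The lengths of any fixed partition with the property of Lemma 1a are majorized by $(4,2,2,1,1)$ or by $(3,3,2,2)$. For these two vectors, the symmetric convex function (7) equals $17/8$ and $2$, respectively.

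## 3 General loss functions

It is convenient to allow weights. For $\boldsymbol w\in[0,\infty)^n$, let $R_{\boldsymbol d}[\boldsymbol w]$ be the minimax regret when the loss at time $t$ is multiplied by $w_t$, both for the strategy and in the Bayes envelope. Theorem 1 says that, with two actions, the delayed game has the value $R_0[\mu_1,\dots,\mu_J]$ of a weighted non-delayed game.

This fails for larger action spaces. Let $A=B$ consist of the eight planar unit vectors at multiples of $45^\circ$, and let $\ell(b,a)=1-\langle b,a\rangle$. The source $x_1=(\pm1,0)$, $x_3=(0,\pm1)$, $x_2=(x_1+x_3)/\sqrt2$, with independent fair signs, gives $R_1(3)\ge1+\sqrt2$. In contrast, on-line gradient descent [13] bounds both $R_0[2,1]$ and $R_0[1,2]$ by $\sqrt5$.

We will use two averaging arguments, both of which go back to [3].

*Merging.* Restrict attention to sequences that are constant on given time intervals. Replacing the predictions in each interval by their average does not increase the loss. Each interval then acts as one symbol, weighted by its length.

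*Splitting.* The function $R_{\boldsymbol d}[\cdot]$ is positively homogeneous, and

$$R_{\boldsymbol d}[\boldsymbol w'+\boldsymbol w'']\le R_{\boldsymbol d}[\boldsymbol w']+R_{\boldsymbol d}[\boldsymbol w'']. \tag{14}$$

To see this, combine optimal strategies as $p_t=(w_t'p_t'+w_t''p_t'')/(w_t'+w_t'')$. The resulting loss is at most the sum of the two losses, and the Bayes envelope is at least the sum of the two envelopes.

Both arguments require only that the loss be convex in $p_t$. They therefore also apply to the logarithmic loss $-\log p_t(x_t)$, for which the reference is the best constant distribution on $A$.

### 3.1 Constant delay and arbitrary horizon

For $0\le\lambda\le1$, define

$$\Psi_m(\lambda)=R_1[\lambda,\,1-\lambda,\,\lambda,\,\dots,\,1-\lambda,\,\lambda],$$

where the weight vector has $2m+1$ entries.

**Theorem 2** *For any finite game, and for the logarithmic loss, the function $\Psi_m$ is convex, with $\Psi_m(0)=R_0(m)$ and $\Psi_m(1)=R_0(m+1)$. For every $d$ and every $n=m(d+1)+r$ with $0\le r\le d$,*

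$$R_d(n)=(d+1)\,\Psi_m\Big(\frac r{d+1}\Big). \tag{15}$$

*For $r>0$, equality holds in (1) if and only if $R_1(2m+1)=R_0(m)+R_0(m+1)$.*

*Proof:* Convexity follows from (14). For $\lambda\in\{0,1\}$, the strategy can ignore the symbols of weight zero, and the adversary can fix them. The remaining symbols form a non-delayed game, which gives the two end values. The case $r=0$ of (15) is then the result of [3]. Assume $r>0$, and put $r'=d+1-r$ and $\lambda=r/(d+1)$.

For the lower bound, cut the time axis into $2m+1$ intervals of lengths $r,r',r,\dots,r',r$. Two adjacent intervals have total length $d+1$. Predictions in interval $k$ therefore depend only on intervals $1,\dots,k-2$. Merging gives

$$R_d(n)\ge R_1[r,r',\dots,r',r]=(d+1)\Psi_m(\lambda).$$

For the upper bound, take a pair $(i,i')$ with $1\le i\le r<i'\le d+1$. Let $\boldsymbol w^{(i,i')}$ assign weight $\lambda$ to the instants congruent to $i$ modulo $d+1$, weight $1-\lambda$ to those congruent to $i'$, and zero to the others. The two classes alternate and contain $2m+1$ instants in all. Instants that are two or more places apart in this sub-sequence are at least $d+1$ time steps apart. Hence $R_d[\boldsymbol w^{(i,i')}]\le\Psi_m(\lambda)$. The sum of these $rr'$ vectors has all its entries equal to $rr'/(d+1)$, so (14) yields $R_d(n)\le(d+1)\Psi_m(\lambda)$.

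By (15), inequality (1) compares $\Psi_m$ with its chord. A convex function meets its chord at one interior point if and only if it does so at every interior point. The last claim follows by testing the point $\lambda=\frac12$. □

**Logarithmic loss.** Let $|A|\ge2$. Then (1) is strict whenever $m\ge1$ and $r>0$. By Theorem 2, it suffices to consider $d=1$ and $n=2m+1$.

Apply Shtarkov's code [14] separately to the odd and to the even positions. This code has the same redundancy on every sequence. By strict concavity of the entropy, the total redundancy is less than $R_0(m)+R_0(m+1)$ unless the two sub-sequences have the same empirical distribution. Their lengths are coprime, so this happens only for constant sequences. Now mix the last probability assignment, with weight $\varepsilon$, with the point mass at the visible symbol $x_1$. This strictly lowers the redundancy of every constant sequence, and raises that of any other sequence by at most $-\log(1-\varepsilon)$. For small $\varepsilon$, the worst case is strictly improved.

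### 3.2 Slowly varying delays

We now drop both monotonicity and in-order delivery. Let $\delta_t=1+\min(d_t,n-t)$ and $\delta_{n+1}=0$, and define

$$V=\sum_{t=1}^n\delta_t=n+D,\qquad \Lambda=\sum_{t=1}^n|\delta_{t+1}^2-\delta_t^2|.$$

For monotone delays, the sequence $\delta_t$ is unimodal, so $\Lambda\le2\max_t\delta_t^2$.

**Theorem 3** *For every finite game, the limit $c_\ell=\lim_{n\to\infty}R_0(n)/\sqrt n$ exists. Along any sequence of horizons and delays for which $\Lambda/V\to0$,*

$$R_{\boldsymbol d}(n)=(c_\ell+o(1))\sqrt{n+D}.$$

*Proof:* We use the following lemma, which contains the first claim and is proved in the Appendix.

**Lemma 2** *For every finite game, $R_0[\boldsymbol w]/\|\boldsymbol w\|_2$ converges to a finite constant as $\|\boldsymbol w\|_\infty/\|\boldsymbol w\|_2\to0$.*

We may assume $d_t=\delta_t-1$. Fix $0<\varepsilon<1$. Going from left to right, cut the time axis into maximal *epochs* on which the largest value of $\delta_t$ is at most $1+\varepsilon$ times the smallest. Let epoch $k$ have length $n_k$, smallest value $L_k$, and largest value $M_k$. By maximality, the variation of $\delta_t^2$ over this epoch and the following instant is at least $M_k^2(1-(1+\varepsilon)^{-2})\ge\varepsilon M_k^2/2$. Hence

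$$\sum_kM_k^2\le2\Lambda/\varepsilon=o(V). \tag{16}$$

For the lower bound, cut epoch $k$ into intervals of length $L_k$ and at most one shorter interval. No symbol is visible within its own interval. Merging gives $R_{\boldsymbol d}(n)\ge R_0[\boldsymbol w]$, where $\boldsymbol w$ lists the interval lengths. By (16), $\|\boldsymbol w\|_\infty^2=o(V)$ and

$$\|\boldsymbol w\|_2^2\ge\sum_k(n_kL_k-L_k^2)\ge V/(1+\varepsilon)-o(V).$$

For the upper bound, call the first $m_kM_k$ instants of epoch $k$ *regular*, where $m_k=\max(0,\lfloor n_k/M_k\rfloor-1)$. A regular symbol is visible $M_k$ steps later, and hence by the end of its epoch. In each epoch, choose one residue class modulo $M_k$, and give weight $M_k$ to its regular instants. The chosen instants form a non-delayed game. Its weight vector $\boldsymbol w'$ does not depend on the choices, and it satisfies

$$V-o(V)\le\|\boldsymbol w'\|_2^2=\sum_km_kM_k^2\le(1+\varepsilon)V.$$

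On average over all choices, every regular instant has weight 1. By (14), the regular instants contribute at most $R_0[\boldsymbol w']$ to the regret.

Fewer than $2M_k$ instants remain in epoch $k$. Together, the remaining instants form a delayed game whose length $n'$ and total delay $D'$ satisfy $n'+D'\le2\sum_kM_k^2$. By [5], delayed gradient descent on the simplex of distributions on $B$ has regret $O(\sqrt{n'+D'})$ for arbitrary delays. By (14) and (16), we conclude that $R_{\boldsymbol d}(n)\le R_0[\boldsymbol w']+o(\sqrt V)$.

Applying Lemma 2 to $\boldsymbol w$ and $\boldsymbol w'$, and then letting $\varepsilon\to0$, completes the proof. □

The condition $\Lambda=o(V)$ cannot be relaxed to $\Lambda=O(V)$. For the delays $1,0,1,0,\dots$ with $n$ even, we have $V=3n/2$ and $\Lambda\le3n$. Merging and splitting show that the minimax regret is $2R_0(n/2)=(c_\ell+o(1))\sqrt{2n}$.

## A Appendix: Proof of Lemma 2

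We smooth the value function of one game and use it as a potential in a game with much smaller weights. This use of mollification follows Krylov's treatment of the nonlinear central limit theorem [15]. For prediction with expert advice and equal weights, a continuum limit is given in [16].

Let $C$ denote constants that depend only on the game. Fix $\boldsymbol w=(w_1,\dots,w_K)$ with positive entries and $\|\boldsymbol w\|_2=1$. We will show that, over vectors with $\|\boldsymbol w'\|_2=1$,

$$\limsup_{\|\boldsymbol w'\|_\infty\to0}R_0[\boldsymbol w']\le R_0[\boldsymbol w]+C\|\boldsymbol w\|_\infty^{1/3}. \tag{A.1}$$

Letting $\|\boldsymbol w\|_\infty\to0$ then shows that the upper limit is finite and does not exceed the lower limit. Since the minimax regret is non-negative and homogeneous, the lemma follows.

Let $v$ range over the vectors $-\ell(\cdot,a)\in\mathbb R^B$, $a\in A$. For $y\in\mathbb R^B$, define

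$$U_K(y)=\max_by_b,\qquad U_{j-1}(y)=\min_p\max_v\{U_j(y+w_jv)-w_j\langle p,v\rangle\},$$

and let $\pi_j(y)$ be a measurable minimizer. Then $U_0(0)=R_0[\boldsymbol w]$. By induction, $U_j(y+h)\le U_j(y)+\max_bh_b$. Thus $U_j$ is 1-Lipschitz in the maximum norm, its gradient is a probability vector wherever it exists, and $|U_j-U_{j-1}|\le Cw_j$.

Let $\tilde U_j$ and $\tilde\pi_j$ be the convolutions of $U_j$ and $\pi_j$ with the Gaussian density of covariance $\sigma^2I$. In this appendix, $\nabla$ denotes the gradient in $y$. Both $\nabla\tilde U_j$ and $\tilde\pi_j$ are probability vectors, and $|\tilde U_j-U_j|\le C\sigma$. The third derivatives of $\tilde U_j$ are bounded by $C\sigma^{-2}$, and the second derivatives of $\tilde U_j-\tilde U_{j-1}$ are bounded by $Cw_j\sigma^{-2}$. Convolution preserves the inequality

$$\tilde U_j(y+w_jv)-w_j\langle\tilde\pi_j(y),v\rangle\le\tilde U_{j-1}(y). \tag{A.2}$$

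Put $\tau_j=w_1^2+\cdots+w_j^2$, and let $F(\tau,y)$ be piecewise linear in $\tau\in[0,1]$ with $F(\tau_j,\cdot)=\tilde U_j$. Let $z_j=(\tilde\pi_j-\nabla\tilde U_j)/w_j$. Expanding (A.2) to second order and dividing by $w_j^2$, we obtain, for $\tau_{j-1}<\tau<\tau_j$ and every $v$,

$$\partial_\tau F+\tfrac12v^{\mathsf T}\nabla^2F\,v-\langle z_j,v\rangle\le Cw_j\sigma^{-2}. \tag{A.3}$$

Now play the game with weights $\boldsymbol w'$. At a step of weight $\eta$, let $\tau$ be the sum of the previous squared weights, and let $y$ be the weighted sum of the previous vectors $v$. Write

$$\Delta=F(\tau+\eta^2,y+\eta v)-F(\tau,y)-\eta\langle p,v\rangle.$$

Below, $O(\cdot)$ constants may depend on $\boldsymbol w$ and $\sigma$.

If $\tau_{j-1}+\eta\le\tau\le\tau_j-\eta^2$ for some $j$, choose $p=\nabla F(\tau,y)+\eta z_j(y)$. The coefficient of $\nabla\tilde U_j$ in $\nabla F$ is $(\tau-\tau_{j-1})/w_j^2\ge\eta/w_j$. Thus $p$ is a convex combination of $\nabla\tilde U_{j-1}$, $\nabla\tilde U_j$, and $\tilde\pi_j$, and is a valid distribution. By (A.3),

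$$\Delta\le C\eta^2\|\boldsymbol w\|_\infty\sigma^{-2}+O(\eta^3).$$

At every other step, choose $p=\nabla F(\tau,y)$, so that $\Delta=O(\eta^2)$. The intervals $[\tau,\tau+\eta^2]$ of these steps have disjoint interiors, and they lie within distance $2\|\boldsymbol w'\|_\infty$ of the points $\tau_0,\dots,\tau_K$. These steps therefore contribute $O(\|\boldsymbol w'\|_\infty)$ in total.

Summing over all steps gives

$$R_0[\boldsymbol w']\le R_0[\boldsymbol w]+C\sigma+C\|\boldsymbol w\|_\infty\sigma^{-2}+O(\|\boldsymbol w'\|_\infty).$$

The choice $\sigma=\|\boldsymbol w\|_\infty^{1/3}$ proves (A.1). □
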